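\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\recc}{0^{\infty}}
\DeclareMathOperator{\tr}{trace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\mgeq}{\succcurlyeq}

\begin{document}

\title{On the rates at which spectrahedral shadows approach their
  recession cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
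\maketitle

\begin{abstract}
  A spectrahedral shadow of size $\ell$ is a projection of the solution
  set of an $\ell\times\ell$ linear matrix inequality. Dörfler and Löhne
  approximate the recession cone of a closed shadow by testing whether
  rays ever leave it. We determine how far such rays have to be followed.
  Stopping at distance $R$ causes an error $O(R^{\alpha-1})$, where
  $\alpha\in[0,1)$ is a rational exponent of the shadow. For solid
  recession cones and $\ell\geq3$ the largest exponent is $1-2^{2-\ell}$.
  It occurs in the plane, where accuracy $\varepsilon\leq1/6$ forces their
  algorithm to solve a subproblem whose optimal point has norm at least
  $(4\varepsilon)^{-2^{\ell-2}}$. Our main result lists all exponents of
  shadows with a solid polyhedral recession cone: they are exactly the
  fractions in $[0,1)$ with denominator at most $2^{\ell-2}$. The proof
  also shows that the smallest semidefinite representation of the
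  hypograph of $x^{p/q}$, for coprime $0<p<q$, has size exactly
  $\lceil\log_2q\rceil+2$. Lower bounds from algebraic degree only reach
  order $\sqrt{\log q}$. Polyhedrality cannot be dropped, as denominators
  $2^{\Omega(\ell^2)}$ occur in dimension three.
\end{abstract}

\section{Introduction}
A polyhedral approximation of an unbounded convex set has to account for
the recession cone of the set, see \cite{NR95}. Algorithms that approximate
this cone have been developed for convex vector optimization and convex
projection problems \cite{KU23,KR23} and, by Dörfler and Löhne, for
spectrahedra and their projections \cite{DL22,DL23}.

Algorithm 2 of \cite{DL22} treats a closed spectrahedral shadow
$S\neq\R^n$ with a strictly feasible representation and a solid recession
cone. It starts rays at an interior point of $S$ and solves a semidefinite
program to decide whether they leave the set. The algorithm is finite, but
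its analysis does not say where the rays leave. In finite arithmetic a ray
can only be followed up to some distance $R$. For a spectrahedron whose
linear part is strictly feasible, the resulting error is $O(1/R)$. One may
ask whether a comparable guarantee can be added to the results of
\cite{DL22} for shadows.

The error is governed by the least exponent $\alpha=\alpha(S)\geq0$ for
which the distance from $x\in S$ to the recession cone is
$O((1+\norm{x})^{\alpha})$. If $\alpha>0$, the error has exact order
$R^{\alpha-1}$. We prove the following about closed shadows defined by
$\ell\times\ell$ matrices with real entries, where $\ell,n\geq2$.
\begin{enumerate}[label=(\roman*)]
\item If the recession cone is solid, then $\alpha\leq1-2^{2-\ell}$
  (Theorem \ref{thm:bound}). This is attained in the plane, so the
  distance needed for a fixed accuracy can be doubly exponential in $\ell$
  (Example \ref{ex:alg}).
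\item The exponents of shadows with a solid polyhedral recession cone are
  exactly the fractions in $[0,1)$ with denominator at most $2^{\ell-2}$.
  For polyhedral cones that need not be solid, the condition is that
  $2\alpha$ has denominator at most $2^{\ell-2}$ (Theorem
  \ref{thm:farey}). This covers all closed planar shadows.
\item For coprime $0<p<q$, the smallest representation of
  $\set{x\mid x_1\geq0,\ x_2\leq x_1^{p/q}}$ has size
  $\lceil\log_2q\rceil+2$. For the hypograph of any geometric mean with
  positive rational weights, the smallest size equals the cardinality of a
  smallest mediated set (Theorem \ref{thm:size}).
\item Statement (ii) fails without polyhedrality. Shadows of size $O(k)$
  in $\R^3$ can have exponents with denominator at least $2^{k^2}$
  (Example \ref{ex:curved}).
\end{enumerate}

The upper bound in (i) adapts Sturm's error bound \cite{Stu00}, and the
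extremal set comes from repeated squaring, as in the examples of Sturm and
Khachiyan, see \cite{PT24}. The main results are (ii) and (iii). Error
bounds keep $\alpha$ away from $1$, but do not restrict its denominator.

Representations of rational powers by second-order cones are classical
\cite{BN01}. A construction with $\lceil\log_2q\rceil$ cones is given in
\cite{MVYK13}, and economical representations of this kind are related to
Reznick's mediated sets \cite{Rez89} in \cite{Wan24,BM24}. These works do
not bound the size of a general matrix inequality, which may have order
$\ell^2$ variables. In that setting the best lower bounds in terms of $q$
that we know come from algebraic degree \cite{GPT13,FS18} and have order at
most $\sqrt{\log q}$. Optimal bounds for the Euclidean ball were recently
obtained in \cite{LS26}.

Our proof uses an idea from tropical geometry: on a logarithmic scale,
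positive definiteness follows from strict inequalities for the $2\times2$
minors \cite{Yu15}. This has been applied to generic pencils over Puiseux
series \cite{AGS20} and to moment matrices, where midpoint convexity and
mediated sets appear \cite{BRSVY}. The new step is to choose a basis adapted
to one extremal curve and then to move the exponents of that curve. This
works for every pencil.

Section \ref{sec:prelim} fixes notation and defines the exponent. Section
\ref{sec:bound} contains a normal form for closed shadows and the general
upper bound. In Section \ref{sec:poly} we extract mediated sets from matrix
inequalities and prove (ii) and (iii). The two examples follow in Section
\ref{sec:ex}.

\section{Preliminaries}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the
Frobenius norm of a matrix, $B$ for the unit ball, and $\dist(x,K)$ for the
distance from $x$ to $K$. A convex set is \textit{solid} if it has interior
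points. The \textit{recession cone} $\recc S$ of a nonempty closed convex
set $S$ consists of all $d$ with $S+d\subseteq S$. The \textit{truncated
Hausdorff distance} of closed convex cones $K_1,K_2$ is the Hausdorff
distance of $K_1\cap B$ and $K_2\cap B$. Denominators refer to fractions in
lowest terms. The letters $c,C$ denote positive constants that may depend
on the set under consideration.

Let $\Sym^\ell$ be the space of real symmetric $\ell\times\ell$ matrices
with inner product $X\cdot Y=\tr(XY)$. A nonempty set $S$ is a
\textit{(spectrahedral) shadow of size $\ell$} if
\begin{equation}\label{eq:shadow}
  S=\set{x\in\R^n\mid\exists y\in\R^m\colon\A(x)+\B(y)+A\mgeq0}
\end{equation}
for linear maps $\A,\B$ into $\Sym^\ell$ and some $A\in\Sym^\ell$. It is
then also a shadow of every larger size. For $z=(x,y)$ we put
$\Lin(z)=\A(x)+\B(y)$ and $X(z)=\Lin(z)+A$. The point $z$ is
\textit{feasible} if $X(z)\mgeq0$, and the representation is
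\textit{strictly feasible} if some $X(z)$ is positive definite.

We use two facts from semialgebraic geometry \cite{BCR98,vdD98}. A
semialgebraic family of nonempty sets has a semialgebraic selection. A
semialgebraic function of a real variable $t$ has, for large $t$, a
convergent expansion $\sum_\gamma c_\gamma t^\gamma$ whose exponents are
rational, have a common denominator and are bounded above. The largest
exponent with $c_\gamma\neq0$ is the \textit{order} of the function, and
the zero function has order $-\infty$. All curves are considered for large
$t$.

\begin{definition}
  The \textit{exponent} of a closed shadow $S$ is
  \[
    \alpha(S)=\inf\set{\alpha\geq0\;\middle|\;
      \sup_{x\in S}\frac{\dist(x,\recc S)}{(1+\norm{x})^\alpha}<\infty}.
  \]
\end{definition}

Fix $\bar x\in S$ and accept $d\in B$ as a direction of recession whenever
$\bar x+Rd\in S$. The worst error of this test is
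\[
  e(R)=\max\set{\dist(d,\recc S)\mid d\in B,\ \bar x+Rd\in S}.
\]

\begin{proposition}\label{prop:exponent}
  The exponent $\alpha=\alpha(S)$ is a rational number in $[0,1)$, and the
  infimum defining it is attained. If $\alpha=0$, then $e(R)=O(1/R)$.
  Otherwise $e(R)=(c+o(1))R^{\alpha-1}$, and there is a semialgebraic
  curve $x(t)\in S$ with $\norm{x(t)}=O(t)$ and
  $\dist(x(t),\recc S)=(c+o(1))t^\alpha$.
\end{proposition}
\begin{proof}
  The number $Re(R)$ is the maximum of $\dist(x-\bar x,\recc S)$ over
  $x\in S$ with $\norm{x-\bar x}\leq R$. As a function of $R$ it is
  nondecreasing and semialgebraic. It is $o(R)$, because the compact sets
  $R^{-1}(S-\bar x)\cap B$ decrease to $\recc S\cap B$. Hence it is
  bounded, and $\alpha=0$, or it has a rational order in $(0,1)$, which
  equals $\alpha$. A semialgebraic selection of maximizers gives the
  curve.
\end{proof}

For a spectrahedron $S=\set{x\mid\A(x)+A\mgeq0}$ with $\A(d)\succ0$ for
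some $d$, we have $S+sd\subseteq\recc S$ for large $s$. Thus $\alpha(S)=0$
for all inputs of Algorithm~1 of \cite{DL22}.

\section{A bound on the exponents of spectrahedral
  shadows}\label{sec:bound}
Recession cones do not commute with projections. By facial reduction
\cite{BW81}, they do for a suitable representation. The argument is
standard, and we state it in a form that also removes linear equations and
closures.

\begin{proposition}\label{prop:normal}
  Let $Z\subseteq\R^n\times\R^m$ be an affine subspace and
  $X\colon Z\to\Sym^\ell$ an affine map. Let $S$ be the closure of the
  projection of $\set{z\in Z\mid X(z)\mgeq0}$ onto $\R^n$. If $S$ is solid
  and $S\neq\R^n$, then $S$ has a strictly feasible representation
  \eqref{eq:shadow} of size at most $\ell$ such that
  $\norm{y}\leq C(1+\norm{x})$ for all feasible $(x,y)$, and
  \begin{equation}\label{eq:rec}
    \recc S=\set{d\mid\exists y\colon\Lin(d,y)\mgeq0}.
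  \end{equation}
\end{proposition}
\begin{proof}
  Among all such descriptions of $S$ take one with $\ell$ minimal, and
  replace $Z$ by the affine hull of the feasible points. As $S$ is solid,
  $Z$ projects onto $\R^n$. After a change of the $y$-variables we may
  assume $Z=\R^n\times\R^m$ and $X(x,y)=\A(x)+\B(y)+A$ with $\B$
  injective. A common kernel of the feasible matrices lies in the kernel
  of every $X(z)$ and could be removed. By minimality it is trivial, so an
  average of feasible points is strictly feasible.

  Suppose $\B(y_0)\mgeq0$ with $y_0\neq0$. This matrix is singular because
  $S\neq\R^n$. Let the columns of $V$ be a basis of its kernel. If
  $V\T X(x,y)V\succ0$, then $X(x,y+sy_0)\succ0$ for large $s$ by a Schur
  complement. By strict feasibility, such points are dense among the
  solutions of $V\T X(z)V\mgeq0$. This smaller inequality therefore
  describes the same closure, a contradiction.

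  If $\norm{y}/(1+\norm{x})$ were unbounded on the feasible set, a limit
  point of $y/\norm{y}$ would be such a $y_0$. So the bound holds, and the
  projection is closed. For $d\in\recc S$, lift $\bar x+td$ to a feasible
  point, divide by $t$ and take a limit point. This proves one inclusion
  in \eqref{eq:rec}, and the other is clear.
\end{proof}

Passing to the affine hull of $S$ preserves the size and the exponent, and
affine subspaces have exponent $0$. So we may use Proposition
\ref{prop:normal} whenever $\alpha(S)>0$. The next proof is Sturm's
argument \cite{Stu00}, applied at infinity.

\begin{theorem}\label{thm:bound}
  Let $S$ be a closed shadow of size $\ell\geq2$. Then
  $\alpha(S)\leq1-2^{1-\ell}$. If $\recc S$ is solid, then
  $\alpha(S)\leq1-2^{2-\ell}$.
\end{theorem}
\begin{proof}
  Assume $\alpha(S)>0$ and take the representation from Proposition
  \ref{prop:normal}. Put $F=\set{z\mid\Lin(z)\mgeq0}$,
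  $\beta_j=1-2^{-j}$ and $t=1+\norm{z}$. We construct subspaces
  $\set{0}=N_0\subsetneq N_1\subsetneq\cdots$ of $\R^\ell$ such that
  \[
    F\subseteq Z_j:=\set{z\mid\Lin(z)N_j=\set{0}}
    \quad\text{and}\quad\norm{X(z)v}=O(t^{\beta_j})
  \]
  for each $v\in N_j$, uniformly over feasible $z$. The second property
  implies $\dist(z,Z_j)=O(t^{\beta_j})$.

  Stop if $\Lin(z_0)$ is positive definite on $N_j^\perp$ for some
  $z_0\in Z_j$, which includes the case $N_j=\R^\ell$. Otherwise,
  separation gives a nonzero $G\mgeq0$ with range in $N_j^\perp$ and
  $G\cdot\Lin(z)=0$ on $Z_j$. Hence $G\cdot X(z)=O(t^{\beta_j})$ for
  feasible $z$, and every $v$ in the range of $G$ satisfies
  \[
    \norm{X(z)v}^2\leq\norm{X(z)}\,v\T X(z)v=O(t^{1+\beta_j})
    =O(t^{2\beta_{j+1}}).
  \]
  Also $\Lin(z)G=0$ on $F$. So we obtain $N_{j+1}$ by adding the range of
  $G$ to $N_j$.

  Suppose the construction stops at $j$. Let $z$ be feasible and $z'$ its
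  projection onto $Z_j$. Then $\norm{\Lin(z')-X(z)}=O(t^{\beta_j})$, so
  $z'+sz_0\in F$ for some $s=O(t^{\beta_j})$. Since $t=O(1+\norm{x})$,
  this gives $\alpha(S)\leq\beta_j$, where $j\leq\ell-\dim N_j^\perp$.

  If $N_j^\perp=\set{0}$, then $F$ and $\recc S$ are subspaces. Then $S$
  is the sum of $\recc S$ and a compact set, contrary to $\alpha(S)>0$. If
  $\dim N_j^\perp=1$, then $F$ is a halfspace of $Z_j$. A solid $\recc S$
  is then a halfspace or $\R^n$, and $S$ is a translate of it, again
  contrary to $\alpha(S)>0$. Thus $j\leq\ell-1$, and $j\leq\ell-2$ in the
  solid case.
\end{proof}

\section{The exponents of spectrahedral shadows with polyhedral recession
  cones}\label{sec:poly}
We first show that the exponents of a curve of positive semidefinite
matrices can be moved, subject only to midpoint conditions on at most
$\ell$ numbers. An exponent that cannot be increased must be held in place
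by these conditions, and this will restrict its denominator.

Let $M(t)=\sum_\gamma t^\gamma M_\gamma$ be a semialgebraic curve of
positive semidefinite matrices in $\Sym^\ell$. The \textit{order of a
vector} $v\in\R^\ell$ is the order of $v\T M(t)v$. The finite orders of
vectors are the \textit{levels} of the curve. We put $M_\gamma=0$ if
$\gamma$ does not occur in the expansion.

\begin{proposition}\label{prop:deform}
  The set $E$ of levels has at most $\ell$ elements. Let $\Gamma$ be a
  finite set containing $(a+b)/2$ for all $a,b\in E$ and all
  $\gamma\geq\min E$ with $M_\gamma\neq0$. Let $\psi\colon\Gamma\to\R$ be
  strictly increasing with
  \begin{equation}\label{eq:midpoint}
    \psi\left(\frac{a+b}{2}\right)<\frac{\psi(a)+\psi(b)}{2}
    \quad\text{for all distinct }a,b\in E.
  \end{equation}
  Then $M^\psi(t):=\sum_{\gamma\in\Gamma}t^{\psi(\gamma)}M_\gamma\mgeq0$
  for large $t$. The same holds for $M^\psi(t)-t^\beta Y$, provided
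  $Y\in\Sym^\ell$ annihilates all vectors whose order is $-\infty$ or a
  level $a$ with $\psi(a)\leq\beta$.
\end{proposition}
\begin{proof}
  Since $v\mapsto(v\T M(t)v)^{1/2}$ is a seminorm, the vectors of order at
  most $a$ form a subspace $V_a$. These subspaces are nested, so
  $|E|\leq\ell$. Choose a basis of $\R^\ell$ that contains a basis of each
  $V_a$, $a\in E\cup\set{-\infty}$, and write all quadratic forms in this
  basis. The vectors in $V_{-\infty}$ are annihilated by $M(t)$, hence by
  every $M_\gamma$, and by $Y$. We delete their rows and columns. Let
  $a_i$ be the orders of the remaining basis vectors.

  From $M_{ij}(t)^2\leq M_{ii}(t)M_{jj}(t)$ we get $(M_\gamma)_{ij}=0$ for
  $\gamma>(a_i+a_j)/2$. A nonzero combination of the basis vectors of
  order $a$ has order exactly $a$. Therefore the principal submatrix of
  $M_a$ indexed by $\set{i\mid a_i=a}$ is positive definite.

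  Multiply row and column $i$ of $M^\psi(t)$ by $t^{-\psi(a_i)/2}$. If
  $a_i\neq a_j$, the entry $(i,j)$ tends to $0$ by monotonicity and
  \eqref{eq:midpoint}. If $a_i=a_j=a$, it tends to $(M_a)_{ij}$. So the
  scaled matrix has a block diagonal, positive definite limit. Under the
  same scaling $t^\beta Y$ tends to $0$.
\end{proof}

\begin{definition}[cf. \cite{Rez89,Wan24}]
  Let $U$ be a finite subset of a Euclidean space. A finite set $T$ is
  \textit{$U$-mediated} if every $\gamma\in T\setminus U$ is the midpoint
  of two distinct points of $T$. We fix such points $a(\gamma),b(\gamma)$
  and call them the \textit{parents} of $\gamma$.
\end{definition}

Consider the random walk on $T$ that moves to either parent with
probability $1/2$ and stops in $U$. One parent always has larger norm than
the current point, so $U$ can be reached from everywhere and the walk stops
almost surely. Let $\pi(\gamma)$ be the distribution of its final point when
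it starts at $\gamma$. Each step preserves the mean, so $\pi(\gamma)$ has
mean $\gamma$. The following facts are essentially known
\cite{MVYK13,Wan24}. We include short proofs.

\begin{proposition}\label{prop:mediated}
  \begin{enumerate}[label=(\roman*)]
  \item If $T$ is $U$-mediated and $|T\setminus U|=k$, there is an integer
    $1\leq D\leq2^k$ such that all vectors $D\pi(\gamma)$ are integral.
    For $U=\set{0,1}$ this means $DT\subseteq\mathbb{Z}$.
  \item For coprime $0<p<q$, a smallest $\set{0,1}$-mediated set
    containing $p/q$ has $\lceil\log_2q\rceil+2$ elements.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Let $P$ be the transition matrix restricted to $T\setminus U$. The
  probabilities of stopping at a given point of $U$ solve a linear system
  with the integer matrix $2(I-P)$ and an integer right-hand side. The
  matrix $P$ has nonnegative entries and spectral radius below $1$, so
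  \[
    D:=\det\bigl(2(I-P)\bigr)
    =2^k\exp\Bigl(-\sum_{j\geq1}\tr(P^j)/j\Bigr)\in(0,2^k].
  \]
  Cramer's rule gives (i). A $\set{0,1}$-mediated set with at least two
  points has minimum $0$ and maximum $1$, so the lower bound in (ii)
  follows.

  For the upper bound let $k=\lceil\log_2q\rceil$. Give the points
  $0,1,p/q$ the weights $q-p,\,p,\,2^k-q$. The total weight is $2^k$ and
  the barycenter is $p/q$. Repeat the following step $k$ times. Either all
  three weights are even, or exactly two points $a,b$ have odd weights
  $\omega\leq\omega'$. In the latter case replace them by $(a+b)/2$ with
  weight $2\omega$ and $b$ with weight $\omega'-\omega$. Then halve all
  weights. The barycenter is preserved and the final total weight is $1$.
  Hence some step concentrates all weight at $p/q$ for the first time, and
  in this step $p/q$ is the midpoint of two distinct points. The points
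  $0,1$ and the at most $k$ midpoints formed from distinct points make up
  the required set.
\end{proof}

We can now extract a mediated set from an arbitrary representation.

\begin{proposition}\label{prop:key}
  Let $S\neq\R^n$ be a closed solid shadow of size $\ell$. Suppose that
  \begin{equation}\label{eq:growth}
    w\T x\leq C\prod_{i=1}^r(1+\norm{F_ix})^{\lambda_i}
    \quad\text{for all }x\in S,
  \end{equation}
  with a vector $w$, matrices $F_i$ and numbers $\lambda_i>0$. Let
  $u_1,\dots,u_r>0$ be such that $\alpha:=\sum_i\lambda_iu_i$ does not
  belong to $U:=\set{0,u_1,\dots,u_r}$. Suppose that a semialgebraic curve
  $x(t)\in S$ satisfies
  \begin{equation}\label{eq:curve}
    w\T x(t)=(c+o(1))t^\alpha\quad\text{and}\quad
    \norm{F_ix(t)}=O(t^{u_i}),\quad i=1,\dots,r.
  \end{equation}
  \begin{enumerate}[label=(\roman*)]
  \item There is a $U$-mediated set $T$ with $|T|\leq\ell$ such that
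    $\alpha$ is the midpoint of two distinct points of $T$.
  \item If some $d\in\recc S$ satisfies $w\T d<0$ and $F_id=0$ for all $i$
    with $u_i<\alpha$, then $T$ can be chosen to contain $\alpha$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Take the representation from Proposition \ref{prop:normal} and lift
  $x(t)$ to a feasible semialgebraic curve $z(t)$. In case (ii), use
  \eqref{eq:rec} to lift $d$ to a point $z_d$ with $Y:=\Lin(z_d)\mgeq0$,
  and replace $z(t)$ by $z(t)+\kappa t^\alpha z_d$. For small $\kappa>0$
  this preserves \eqref{eq:curve} with another constant $c>0$, and now
  $X(z(t))\mgeq\kappa t^\alpha Y$.

  Write $z(t)=\sum_\gamma t^\gamma z_\gamma$ and let $E$ be the set of
  levels of $M(t)=X(z(t))$. Let $\Gamma$ consist of $U$, $\alpha$, the
  numbers $(a+b)/2$ for $a,b\in E$, and all exponents of $z(t)$ that are
  at least $\min(E\cup\set{0})$.

  Start with the set $E\cup\set{\alpha}$. As long as possible, delete a
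  point that is neither in $U$ nor the midpoint of two distinct remaining
  points of $E$. Put $h(\gamma)=2^{-j}$ if $\gamma$ is the $j$-th deleted
  point, and $h(\gamma)=0$ for every other real number. Then
  \[
    h\left(\frac{a+b}{2}\right)\leq\frac{h(a)+h(b)}{2}
    \quad\text{for all distinct }a,b\in E,
  \]
  because the midpoint can only be deleted after $a$ or $b$. For small
  $\eta>0$ the function
  \[
    \psi(\gamma)=\gamma+\eta h(\gamma)+\eta^2\gamma^2
  \]
  is therefore strictly increasing on $\Gamma$ and satisfies
  \eqref{eq:midpoint}. Let
  $z^\psi(t)=\sum_{\gamma\in\Gamma}t^{\psi(\gamma)}z_\gamma$. Since
  $\psi(0)=0$, we have $X(z^\psi(t))=M^\psi(t)$. By Proposition
  \ref{prop:deform} the $x$-part $x^\psi(t)$ lies in $S$ for large $t$.
  Monotonicity of $\psi$ and \eqref{eq:curve} give
  \[
    w\T x^\psi(t)=(c+o(1))t^{\psi(\alpha)},\qquad
    \norm{F_ix^\psi(t)}=O(t^{\psi(u_i)}).
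  \]
  As $h$ vanishes on $U$, inequality \eqref{eq:growth} yields
  \[
    \alpha+\eta h(\alpha)\leq\psi(\alpha)\leq\sum_i\lambda_i\psi(u_i)
    =\alpha+O(\eta^2).
  \]
  Letting $\eta\to0$ shows $h(\alpha)=0$, so $\alpha$ is never deleted.
  The remaining points of $E$ form a set $T$ as in (i).

  For (ii) it suffices to show $\alpha\in E$. Assume otherwise, and choose
  $\beta>\alpha$ smaller than every element of $E\cup U$ that exceeds
  $\alpha$. Since $\psi(a)\geq a$, a level with $\psi(a)\leq\beta$
  satisfies $a<\alpha$. Vectors of order less than $\alpha$ are
  annihilated by $Y$, because $M(t)\mgeq\kappa t^\alpha Y\mgeq0$. By
  Proposition \ref{prop:deform}, the point
  $\tilde x(t)=x^\psi(t)-t^\beta d$ lies in $S$ for large $t$. It
  satisfies $w\T\tilde x(t)\geq|w\T d|\,t^\beta$. For every $i$ we have
  $F_id=0$ or $\beta<u_i$, so $\norm{F_i\tilde x(t)}=O(t^{\psi(u_i)})$.
  Now \eqref{eq:growth} gives $\beta\leq\alpha+O(\eta^2)$, which is false
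  for small $\eta$.
\end{proof}

We turn to the converse. Let $r\geq1$ and let
$\lambda=(\lambda_0,\dots,\lambda_r)$ have positive rational entries with
sum $1$. Denote by $\mu(\lambda)$ the least cardinality of a set that
contains $\lambda$ and is mediated with respect to the unit vectors
$e_0,\dots,e_r$. With $x^\lambda=\prod_ix_i^{\lambda_i}$, $0^0=1$ and
$0<\alpha<1$, define
\begin{align*}
  G_\lambda&=\set{(x,\zeta)\in\R^{r+1}\times\R\mid x\geq0,\
    \zeta\leq x^\lambda},\\
  H_\alpha&=\set{(x_1,\zeta)\mid x_1\geq0,\ \zeta\leq x_1^\alpha},\\
  P_\alpha&=\set{(x_0,x_1,\zeta)\mid x_0,x_1\geq0,\
    |\zeta|\leq x_0^{1-\alpha}x_1^\alpha}.
\end{align*}

\begin{proposition}\label{prop:construct}
  The set $G_\lambda$ is a shadow of size $\mu(\lambda)$. If $\alpha=p/q$
  in lowest terms, then $H_\alpha$ is a shadow of size
  $\lceil\log_2q\rceil+2$. The power cone $P_\alpha$ is a shadow of size
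  $\lceil\log_2q\rceil+1$ for even $q$ and of size $\lceil\log_2q\rceil+3$
  for odd $q$.
\end{proposition}
\begin{proof}
  By Proposition \ref{prop:normal} we may use linear equations. Let $T$ be
  a mediated set of cardinality $\mu(\lambda)$ containing $\lambda$. It
  contains all $e_i$, and by minimality the walk from $\lambda$ can reach
  each of its points. Let $\rho<1$ be the probability that this walk
  returns to $\lambda$. As the mean is preserved, it stops at $e_i$
  without returning with probability $(1-\rho)\lambda_i$. Put $\rho'=\rho$
  if $\rho>0$ and $\rho'=1$ otherwise. For a matrix $X\mgeq0$ indexed by
  $T$ impose
  \begin{gather*}
    X_{e_ie_i}=x_i,\qquad
    X_{\gamma\gamma}=X_{a(\gamma)b(\gamma)}
    \quad\text{for }\gamma\notin\set{e_0,\dots,e_r,\lambda},\\
    (1-\rho)\zeta=X_{a(\lambda)b(\lambda)}-\rho'X_{\lambda\lambda}.
  \end{gather*}
  For a positive vector $s$ let $f(\gamma)=s^{-\gamma}X_{\gamma\gamma}$.
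  Semidefiniteness gives
  $s^{-\gamma}X_{a(\gamma)b(\gamma)}\leq
  \frac12\bigl(f(a(\gamma))+f(b(\gamma))\bigr)$. Applying this along the
  walk until it stops or returns, we obtain
  \[
    s^{-\lambda}X_{a(\lambda)b(\lambda)}
    \leq\rho f(\lambda)+(1-\rho)\sum_i\lambda_ix_i/s_i.
  \]
  Hence $\zeta\leq s^\lambda$ whenever $s_i>x_i$ for all $i$, and so
  $\zeta\leq x^\lambda$. Conversely, $X=vv\T$ with $v_\gamma=x^{\gamma/2}$
  gives $\zeta=x^\lambda$ if $\rho>0$. If $\rho=0$, then $\lambda$ is not
  a parent and we set $v_\lambda=0$ instead. Increasing
  $X_{\lambda\lambda}$ produces all smaller values of $\zeta$. This
  represents $G_\lambda$. The set $H_\alpha$ is the section $x_0=1$ of
  $G_{(1-\alpha,\alpha)}$, so its size follows from Proposition
  \ref{prop:mediated}(ii).

  For $P_\alpha$, let $X\mgeq0$ be indexed by a $\set{0,1}$-mediated set
  $T$, with $X_{00}=x_0$, $X_{11}=x_1$ and
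  $X_{\gamma\gamma}=X_{a(\gamma)b(\gamma)}$ for all other $\gamma$. The
  same argument gives
  $X_{\gamma\gamma}\leq g_\gamma:=x_0^{1-\gamma}x_1^\gamma$.

  If $q=2q'$, write $2\alpha=\iota+\beta$ with $\iota\in\set{0,1}$ and
  $\beta\in(0,1]$. Then $\beta$ has denominator $q'$. Take a smallest $T$
  containing $0,1,\beta$, so that $|T|=\lceil\log_2q\rceil+1$, and put
  $\zeta=X_{\iota\beta}$. Then $|\zeta|\leq g_\alpha$. The integer $D$ of
  Proposition \ref{prop:mediated} is a multiple of $q'$ and less than
  $2q'$, so $q'T\subseteq\mathbb{Z}$. The matrices $vv\T$ with
  $v_\gamma=(\pm1)^{q'\gamma}\sqrt{g_\gamma}$ satisfy the equations and
  give $\zeta=\pm g_\alpha$, because $p$ is odd. Convexity gives the
  values in between.

  If $q$ is odd, take a smallest $T$ containing $\alpha$, add one index
  $*$, and impose $X_{**}=X_{\alpha\alpha}$ and $\zeta=X_{\alpha*}$. Again
  $|\zeta|\leq g_\alpha$, and both extreme values are attained with
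  $v_\gamma=\sqrt{g_\gamma}$ and $v_*=\pm v_\alpha$.
\end{proof}

\begin{theorem}\label{thm:farey}
  Let $n,\ell\geq2$ and $\alpha\in[0,1)$.
  \begin{enumerate}[label=(\roman*)]
  \item There is a closed shadow in $\R^n$ of size $\ell$ with a solid
    polyhedral recession cone and exponent $\alpha$ if and only if
    $\alpha$ is rational with denominator at most $2^{\ell-2}$.
  \item There is a closed shadow in $\R^n$ of size $\ell$ with a
    polyhedral recession cone and exponent $\alpha$ if and only if
    $2\alpha$ is rational with denominator at most $2^{\ell-2}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  A halfspace has exponent $0$, so let $\alpha>0$. Suppose $S$ has
  exponent $\alpha$. After passing to its affine hull it is solid, and
  $\recc S=\set{d\mid w_j\T d\leq0\text{ for all }j}$ with finitely many
  unit vectors $w_j$. By Hoffman's bound \cite{Hof52},
  \[
    \max_jw_j\T x\leq\dist(x,\recc S)\leq C\max_jw_j\T x
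    \quad\text{for }x\notin\recc S.
  \]
  Hence, for one of these vectors $w$, the curve of Proposition
  \ref{prop:exponent} satisfies $w\T x(t)=(c+o(1))t^\alpha$, while
  $w\T x\leq C(1+\norm{x})^\alpha$ on $S$. Proposition \ref{prop:key}
  applies with $r=1$, $F_1=I$, $\lambda_1=\alpha$ and $u_1=1$. The
  resulting set $T$ contains $0$, $1$ and at most $\ell-2$ other points.
  By Proposition \ref{prop:mediated}, $DT\subseteq\mathbb{Z}$ for some
  $D\leq2^{\ell-2}$, so $2D\alpha\in\mathbb{Z}$. If $\recc S$ is solid,
  each of its interior points $d$ has $w\T d<0$. We may then take
  $\alpha\in T$ and obtain $D\alpha\in\mathbb{Z}$.

  Conversely, $H_\alpha$ has a quadrant as its recession cone, and the
  section $x_0=1$ of $P_\alpha$ has a ray. Both have exponent $\alpha$. By
  Proposition \ref{prop:construct}, the first set proves (i), as well as
  (ii) when $\alpha$ has an odd denominator. The second proves (ii) for
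  even denominators. For $n>2$ take the product with $\R^{n-2}$.
\end{proof}

\begin{theorem}\label{thm:size}
  The smallest size of $G_\lambda$ as a spectrahedral shadow is
  $\mu(\lambda)$. For coprime $0<p<q$, the smallest size of $H_{p/q}$ is
  $\lceil\log_2q\rceil+2$. The smallest size of $P_{p/q}$ is
  $\lceil\log_2q\rceil+1$ if $q$ is even, and it is
  $\lceil\log_2q\rceil+2$ or $\lceil\log_2q\rceil+3$ if $q$ is odd.
\end{theorem}
\begin{proof}
  The upper bounds are Proposition \ref{prop:construct}. The lower bounds
  for $H_{p/q}$ and $P_{p/q}$ follow from Theorem \ref{thm:farey}, applied
  to $H_{p/q}$ and to the section $x_0=1$ of $P_{p/q}$.

  Let $G_\lambda$ have size $\ell$. Put $u_0=0$ and choose distinct
  positive rationals $u_1,\dots,u_r$ such that
  $\sum_i\pi_iu_i\neq\alpha:=\sum_i\lambda_iu_i$ for every probability
  vector $\pi\neq\lambda$ with a common denominator at most $2^\ell$. This
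  excludes finitely many hyperplanes, and it ensures
  $\alpha\notin U=\set{u_0,\dots,u_r}$. Apply Proposition
  \ref{prop:key}(ii) to the section $x_0=1$ of $G_\lambda$, with $F_i$ the
  coordinate $x_i$, with $w=-d$ the unit vector of the coordinate $\zeta$,
  and with the curve $(t^{u_1},\dots,t^{u_r},t^\alpha)$. We obtain a
  $U$-mediated set $T$ with $\alpha\in T$ and $|T|\leq\ell$.

  By Proposition \ref{prop:mediated} and the choice of the $u_i$, we have
  $\pi(\alpha)=\lambda$. The map $\gamma\mapsto\pi(\gamma)$ is injective,
  because $\pi(\gamma)$ has mean $\gamma$. It sends $u_i$ to $e_i$, and
  every other point to the midpoint of the images of its parents. So
  $\pi(T)$ is mediated and $\mu(\lambda)\leq\ell$.
\end{proof}

\section{Examples}\label{sec:ex}
The first example turns the largest exponent into lower bounds for
approximation algorithms. The second shows that Theorem \ref{thm:farey}
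needs a polyhedral recession cone.

\begin{example}\label{ex:alg}
  Let $\ell\geq3$, $\alpha=1-2^{2-\ell}$ and $0<\varepsilon\leq1/6$. By
  Propositions \ref{prop:construct} and \ref{prop:normal}, the set
  $H_\alpha$ has a strictly feasible representation of size $\ell$. It is
  an admissible input for Algorithm 2 of \cite{DL22}, and it attains the
  second bound of Theorem \ref{thm:bound}.

  The outer approximation returned by that algorithm is an intersection of
  halfspaces $\set{d\mid w\T d\leq0}$, where each $w$ is an outer normal
  of $H_\alpha$ at the optimal point of a subproblem. To be within
  truncated Hausdorff distance $\varepsilon$ of $\recc H_\alpha$, it must
  exclude the direction $(1,2\varepsilon)$. This requires a normal at a
  point $(x_1,x_1^\alpha)$ with $\alpha x_1^{\alpha-1}<2\varepsilon$. As
  $\alpha\geq1/2$, some subproblem has an optimal point with
  \[
    x_1>(4\varepsilon)^{-2^{\ell-2}},
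  \]
  whatever starting data are used. For $\ell=12$ and $\varepsilon=0.1$
  this exceeds $10^{400}$.

  No other method can succeed by inspecting only a much smaller part of
  the set. Let $R=(6\varepsilon)^{-2^{\ell-2}}$ and
  $\sigma=\alpha R^{\alpha-1}\in[3\varepsilon,1]$. The closed shadow
  $H_\alpha+\cone\set{(1,\sigma)}$ has size $\ell+1$ and agrees with
  $H_\alpha$ on the halfplane $x_1\leq R$. The two recession cones have
  truncated Hausdorff distance $\sigma/\sqrt{1+\sigma^2}>2\varepsilon$, so
  no cone is within $\varepsilon$ of both.
\end{example}

\begin{example}\label{ex:curved}
  Let $K=\set{x\in\R^3\mid x_1,x_3\geq0,\ x_1x_3\geq x_2^2}$, the cone of
  positive semidefinite $2\times2$ matrices. \emph{For every $k\geq2$
  there is a closed shadow $S\subseteq\R^3$ of size $O(k)$ with
  $\recc S=K$ whose exponent has denominator at least $2^{k^2}$.} We pack
  $k^2$ squarings into one matrix product, with an index pattern modelled
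  on Strassen's degeneration of matrix multiplication \cite{Str87}. We
  then enforce this product by moment and localizing matrices in the
  manner of \cite{Las01}.

  \medskip\noindent\textit{Step 1: repeated squaring.}
  Take variables $\xi_{ij}$, $1\leq i,j\leq k$, and list them
  lexicographically as $\xi_1,\dots,\xi_N$ with $N=k^2$. Variables with an
  index out of range are $0$. Define $\Xi\in\R^{k\times k}$ and
  $\Xi'\in\R^{k\times2k}$ by $\Xi_{ij}=\xi_{ij}$ and
  $\Xi'_{jh}=\xi_{h-j,j}$. If $(i,j)$ is the $\nu$-th pair, put
  \[
    Q_\nu(\xi)=(\Xi\Xi')_{i,i+j}=\sum_{j'}\xi_{ij'}\,\xi_{i+j-j',j'}.
  \]
  The term $j'=j$ is $\xi_\nu^2$, and every other term contains a variable
  that comes after $\xi_\nu$. By the implicit function theorem, the system
  \begin{equation}\label{eq:squares}
    \xi_1=s,\qquad\xi_{\nu+1}=Q_\nu(\xi),\quad1\leq\nu<N,
  \end{equation}
  has an analytic solution $\xi(s)$ near $s=0$ with $\xi(0)=0$. Its Taylor
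  coefficients are nonnegative by induction on the degree. For small $s>0$
  we thus have $Q_\nu(\xi(s))\geq\xi_\nu(s)^2>0$ for all $\nu$. Let
  $o_\nu$ be the least order of vanishing at $0$ among
  $\xi_\nu,\dots,\xi_N$. Then $o_1=1$ and
  $o_{\nu+1}\geq\min\set{2o_\nu,o_{\nu+1}+1}$, so $o_{\nu+1}\geq2o_\nu$.
  Hence $Q_N(\xi(s))=\xi_N(s)^2=O(s^{2^N})$.

  \medskip\noindent\textit{Step 2: a convex function close to a parabola.}
  Let
  \[
    W(\xi)=\begin{pmatrix}0&\Xi&0\\\Xi\T&0&\Xi'\\0&(\Xi')\T&0
    \end{pmatrix}\in\Sym^{4k},\quad\text{so that}\quad
    \norm{W(\xi)}^2=4\norm{\xi}^2.
  \]
  The forms $Q_\nu(\xi)$ occupy distinct positions above the diagonal of
  $W(\xi)^2$. Write $\chi_\nu(M)$ for the entries of $M\in\Sym^{4k}$ at
  these positions. Then $2\sum_\nu\chi_\nu(M)^2\leq\norm{M}^2$. If $W,W'$
  belong to two solutions of \eqref{eq:squares} with the same $s$ and have
  spectral norm at most $1/4$, then
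  \begin{equation}\label{eq:unique}
    \norm{W-W'}^2\leq2\norm{W^2-W'^2}^2\leq\tfrac12\norm{W-W'}^2,
  \end{equation}
  so they coincide.

  Consider matrices $M_1,\dots,M_4\in\Sym^{4k}$ subject to
  \begin{gather*}
    M_1=W\bigl(s,\chi_1(M_2),\dots,\chi_{N-1}(M_2)\bigr),\\
    \begin{pmatrix}I&M_1&M_2\\M_1&M_2&M_3\\M_2&M_3&M_4\end{pmatrix}\mgeq0,
    \qquad
    \begin{pmatrix}I&M_1\\M_1&M_2\end{pmatrix}\mgeq
    16\begin{pmatrix}M_2&M_3\\M_3&M_4\end{pmatrix}.
  \end{gather*}
  The solution set is compact, and for $s$ in a small interval $[0,s_0]$
  it contains $M_i=W(\xi(s))^i$. Write $M_{i+j}=L_i\T L_j$ for
  $0\leq i,j\leq2$, where $M_0=I$, and put
  \[
    \Delta_i=\tr(M_{2i}-M_i^2)=\norm{L_i-L_0M_i}^2
    =\min_{P}\norm{L_i-L_0P}^2,\qquad i=1,2.
  \]
  The second matrix inequality gives $16\norm{L_2-L_1M_1}^2\leq\Delta_1$.
  Moreover $I\mgeq16M_2\mgeq16M_1^2$. Therefore
  \[
    \sqrt{\Delta_2}\leq\norm{L_2-L_1M_1}+\norm{(L_1-L_0M_1)M_1}
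    \leq\tfrac12\sqrt{\Delta_1},
  \]
  and
  \[
    g:=\Delta_1-2\Delta_2+\chi_N(M_2)^2
    \geq\tfrac12\Delta_1+\chi_N(M_2)^2\geq0.
  \]
  Let $4\varphi(s)$ be the minimum of $g$. If $g=0$, then $M_2=M_1^2$, so
  $M_1$ comes from a solution of \eqref{eq:squares} with $Q_N=0$. By
  \eqref{eq:unique} and Step 1 this is impossible for $s>0$. Thus
  $0<4\varphi(s)\leq Q_N(\xi(s))^2$ for $s\in(0,s_0]$, and $\varphi(0)=0$.
  As $\varphi$ is semialgebraic, after decreasing $s_0$ we have
  \[
    cs^\gamma\leq\varphi(s)\leq Cs^\gamma\quad\text{on }[0,s_0]
    \quad\text{for some rational }\gamma\geq2^N.
  \]
  On the other hand,
  \[
    g+4s^2=\tr(M_2-2M_4)+2\norm{M_2}^2-4\sum_{\nu<N}\chi_\nu(M_2)^2
    +\chi_N(M_2)^2.
  \]
  The quadratic part is a sum of squares of entries of $M_2$ with
  nonnegative weights. It equals $\norm{J}^2$ for a matrix $J\in\Sym^{4k}$
  depending linearly on $M_2$, and $\norm{J}^2$ is the least trace of a
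  matrix $\Theta$ with
  $\left(\begin{smallmatrix}I&J\\J&\Theta\end{smallmatrix}\right)\mgeq0$.
  So the epigraph of $s^2+\varphi(s)$ over $[0,s_0]$ is a shadow of size
  $O(k)$.

  \medskip\noindent\textit{Step 3: the shadow.}
  Let $S$ be the closure of
  \begin{equation}\label{eq:sum}
    K+\set{\bigl(\tau,\ \tau s,\ \tau s^2+\tau\varphi(s)-\zeta\bigr)\mid
      \tau>0,\ 0\leq s\leq s_0,\ \zeta^2\leq\tau s}.
  \end{equation}
  Homogenize the representation from Step 2 with $\tau\geq0$, and add two
  $2\times2$ blocks for $K$ and for $\zeta^2\leq\tau s$. Solutions with
  $\tau=0$ are limits of solutions with $\tau>0$, and $(0,0,1)\in K$. So
  this describes $S$ up to closure, and $S$ has size $O(k)$ by Proposition
  \ref{prop:normal}.

  Put $\alpha=(\gamma-1)/(2\gamma-1)$. A point $x$ of \eqref{eq:sum}
  satisfies $\tau\leq x_1$ and
  \[
    \dist(x,K)\leq\max\set{0,\sqrt{\tau s}-c\tau s^\gamma}
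    =O(\tau^\alpha),
  \]
  since the second entry is positive only for
  $s=O(\tau^{-1/(2\gamma-1)})$. Hence $\recc S=K$ and
  $\alpha(S)\leq\alpha$. For the reverse inequality take the point of the
  second summand with $\tau$ large, $s=\kappa\tau^{-1/(2\gamma-1)}$ for a
  small constant $\kappa>0$, and $\zeta=\sqrt{\tau s}$. Its norm is
  $O(\tau)$. The functional $s^2x_1-2sx_2+x_3$ has bounded norm and is
  nonnegative on $K$, while its value at this point is
  $\tau\varphi(s)-\sqrt{\tau s}\leq-\frac12\sqrt\kappa\,\tau^\alpha$. Thus
  \[
    \alpha(S)=\frac12-\frac{1}{2(2\gamma-1)}.
  \]
  A fraction with denominator $q$ that differs from $1/2$ does so by at
  least $1/(2q)$. The denominator of $\alpha(S)$ is therefore at least
  $2\gamma-1\geq2^{k^2}$.
\end{example}

\end{document}
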